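# THE NUMBER OF EXAMPLES NEEDED TO DETERMINE A FUNCTION OF POLYNOMIAL GROWTH IN THE n-STEP "B.M.W." SCHEME WITH m ACCUMULATORS

Claude

*Autonomous unpublished manuscript*

**Summary :**

JOUANNAUD and KODRATOFF proposed that $n+2$ examples determine a program of their $n$-step BMW scheme. We study the vector form of this scheme, in which each recursion has at most $m$ accumulators that may be exchanged, copied or discarded. As soon as $m\ge2$, a number of examples exponential in $n$ may be needed, however they are chosen. Let $\lambda(m)=\mathrm{lcm}(1,\dots,m)$. For $m\ge3$, the function whose $k$th output is a list of $k+1$ nils needs at least $\lambda(m-1)^{n-1}$ examples. Conversely, for $m\ge2$, every function of polynomial growth in the scheme is determined, among all programs of the scheme, by $(2m+2)\lambda(m)^n$ well chosen examples. With one accumulator, the worst-case number of well chosen examples for these functions is exactly $n+2$.

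## 1. INTRODUCTION

JOUANNAUD and KODRATOFF [5] extend SUMMERS' synthesis method [12] by a matching technique which introduces new variables. They analyse one step of this technique and relate the number of examples to the growth of the function. For $n$ steps, they name the key result to be obtained: two programs which agree on $x_0,\dots,x_{n+1}$ should be equivalent. They also regard the passage from one variable to a vector of variables as a matter of notation.

We determine how far this extension can go. With vectors, the proposed statement is false, and no other choice of examples repairs it. For $n\ge4$ steps, $m\ge2$ accumulators and functions of polynomial growth, the worst-case number of freely chosen examples is $2^{\Theta(nm)}$. The base of the exponential in $n$ is exactly $\lambda(m)$ whenever $m$ is not a prime power. The lower bounds use only functions of at most linear growth. The upper bound does not depend on the degree of growth, the size of the cons-expressions, or the number of variables that scan the input.

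The closest earlier work is [5] and KODRATOFF's companion paper [6], which also counts examples for a program scheme. MAYER, HAMZA and KUNCAK [9] construct determining sets for recursive tree-to-string functions without accumulators. Our programs are special macro tree transducers [2]. SEIDL, MANETH and KEMPER [11] decide equivalence of top-down tree-to-string transducers, a model which does not cover nested copying of accumulators. We know of no published bound of the present kind for the $n$-step vector scheme.

Several of our tools are classical. The quantity studied is a teaching dimension [4], and bounding it by competitors with disjoint errors is standard [1,4]. Our counters are cascades of automata [7]. The upper bound combines the MAGNUS expansion [8] with the usual criterion separating polynomial from exponential growth (see [3]). Its plan recalls the folklore fact that two well chosen values determine a polynomial with natural coefficients.

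## 2. THE GENERAL PROGRAM SCHEME

### 2.1. Notations and definitions

Fix an ascending linear domain $\{x_k\}$ in the sense of [5]. A reduction function is a composition of car and cdr. The domain comes with a reduction function $b$ which takes $x_{k+1}$ to $x_k$. Write $b=e^q$, where $e$ is not a proper power. Every reduction function has a unique form $\rho e^p$ in which $e$ is not a right factor of $\rho$. We denote it by $\langle\rho,p\rangle$.

As in [5], the input atoms selected by a program bear distinct names, other than nil. We may therefore identify the example $x_k\to F(x_k)$ with its *fragment* $F_k$, a cons-tree whose leaves are nil or reduction functions. Two programs are *equivalent* if all their fragments agree.

A variable which scans the input $x$ always holds some $e^u(x)$. We represent it by the integer $u$ and call it a *pointer*.

**Definition :** A *term* is a cons-tree each leaf of which is nil, a list variable, or $\langle\rho,p+u_i\rangle$, where $p\ge0$ and $u_i$ is a pointer. Its number of leaves is $|t|$.

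### 2.2. Routines

Scheme $n$ is not displayed in [5]. We obtain it as described there, by applying scheme 1 again to the sequences $h_i$ and $g_i$. A *routine* computes a sequence of terms $Q_0,Q_1,\dots$ in given pointers and list variables. The index $k$ stands for the domain variable.

**Program scheme 0 :** $Q_k$ is a fixed term.

**Program scheme n :** The routine has its own vector $u$ of pointers, with a vector $c$ of speeds in $\{0,\dots,q\}$, and its own accumulators $z=(z_1,\dots,z_m)$. It is defined by

$$Q'_0(u,z)=f(u,z),\qquad Q'_{k+1}(u,z)=H_k\big(u,\;Q'_k(u+c,\;G_k(u,z))\big).\tag{1}$$

Here $f$ is a fixed term. The sequence $H_k(u,y)$ and the $m$ components $G_{j,k}(u,z)$ of $G_k$ are computed by routines of schemes smaller than $n$. The term $Q_k$ is obtained from $Q'_k$ by an *initialization*, which replaces each pointer by a given pointer, and each accumulator by nil or a given list variable.

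A *program* is a routine with no given list variable and one given pointer, set to $0$. Let $\mathcal S(n,m)$ be the set of programs of scheme at most $n$ with $m$ accumulators in each routine.

**Remark :** A variable may occur any number of times in a term, including zero, so routines with fewer accumulators are included. The upper bound does not need the further restrictions which [5] places on reduction functions. The programs in our lower bounds satisfy them trivially, since their terms contain no reduction function. Each of their fixed terms has at most one variable occurrence, but they do discard values.

### 2.3. Determining sets

**Definition :** A set $X\subseteq\mathbb N$ *determines* $F\in\mathcal S(n,m)$ if every program of $\mathcal S(n,m)$ which has the fragment $F_k$ for all $k\in X$ is equivalent to $F$.

**Definition :** $F$ has *polynomial growth* if $|F_k|$ is bounded by a polynomial in $k$. Let $\tau(n,m)$ be the least number such that every $F\in\mathcal S(n,m)$ of polynomial growth has a determining set of at most this size.

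No growth condition is placed on the competing programs.

## 3. THE NUMBER OF EXAMPLES

Write $\lambda=\lambda(m)$ and $T_n=m(\lambda+\lambda^2+\dots+\lambda^n)$, with $T_0=0$.

**Theorem :** *Let $n,m\ge1$, and let $F\in\mathcal S(n,m)$ have polynomial growth. For every sufficiently large $K$, depending on $F$, $n$ and $m$, the set*

$$\{k\mid 0\le k<T_n+\lambda^n\}\ \cup\ \{k\mid K\le k<K+\lambda^n\}\tag{2}$$

*determines $F$. Moreover:*

- *(a)* $\tau(n,1)=n+2$;
- *(b)* $2^{\lfloor (n-1)/3\rfloor}\le\tau(n,2)\le6\cdot2^n$;
- *(c)* $\lambda(m-1)^{n-1}\le\tau(n,m)\le(2m+2)\,\lambda(m)^n$ *for $m\ge3$.*

The upper bounds follow from (2), since $T_n=n$ for $m=1$ and $T_n\le2m\lambda^n$ for $m\ge2$.

If $m\ge3$ is not a prime power, then $\lambda(m-1)=\lambda(m)$, and the two sides of (c) differ by a factor independent of $n$. By the prime number theorem, $\ln\tau(n,m)\sim nm$ when both $n$ and $m$ tend to infinity.

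### First part of the proof : the lower bounds

Suppose that $N$ programs differ from $F$ on nonempty, pairwise disjoint sets of indices. A determining set must meet each of these sets, so it has at least $N$ elements. To construct such programs, we make the accumulators simulate automata.

**Definition :** A sequence $(s_k)$ with finitely many values has *level* $\ell$ if $t(\varphi(s_k))$ is computed by a routine of scheme at most $\ell$, for every pointer-free term $t(y)$ and every map $\varphi$ sending the values to list variables or nil.

Constant sequences have level $0$. Any image of a sequence of level $\ell$ has level $\ell$.

**Lemma 1 :** *Let $s_{k+1}=\delta(s_k,k)$ on a set of at most $m$ states. If each sequence $k\mapsto\delta(i,k)$ has level $\ell$, then $(s_k)$ has level $\ell+1$.*

**Proof :** Take an accumulator $z_i$ for each state $i$, initialized to $\varphi(i)$. Put
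$$H_k=y,\qquad f=t(z_{s_0}),\qquad G_{i,k}=z_{\delta(i,k)}.$$
Induction on (1) gives $Q'_k=t(z_{s_k})$. ∎

We write $U_j(y)$ for $j$ nils consed in front of $y$, and $U_j$ for $U_j(\mathrm{nil})$. For every $j$, the sequence $(U_{k+j})_k$ is computed in scheme 1, with $f=U_j$ and $H=U_1(y)$.

#### Three or more accumulators

**Lemma 2 :** *If $2\le d\le m-1$, the indicator of any residue class modulo $d^\ell$ has level $\ell$.*

**Proof :** The case $\ell=0$ is clear. Assume the result for $P=d^\ell$, and consider the class of $a$ modulo $dP$. Let $s_k=*$ on this class, and $s_k=\lfloor(k-a)/P\rfloor\bmod d$ elsewhere. This sequence obeys the following transitions on $d+1$ states.

- If $k+1\not\equiv a\pmod P$, then $*$ goes to $0$ and the other states stay fixed.
- If $k+1\equiv a\pmod P$, then $*$ goes to $1$, the state $d-1$ goes to $*$, and every other state $i$ goes to $i+1$.

Each transition is an image of the indicator of one class modulo $P$. By Lemma 1, $(s_k)$ has level $\ell+1$, and so has the indicator of $s_k=*$. ∎

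We prove the lower bound of (c) for $F_k=U_{k+1}$. It is trivial for $n=1$, so let $n\ge2$.

Factor $\lambda(m-1)=d_1\cdots d_r$ into powers of distinct primes, with $d_1$ belonging to the largest prime. These primes lie between $2$ and $m-1$, so $r+2\le m$ and $d_1>r$. Put
$$P_i=d_i^{\,n-1},\qquad \Lambda=P_1\cdots P_r=\lambda(m-1)^{n-1}.$$

For each $0\le a<\Lambda$, consider the automaton with states $0,\dots,r+1$, initial state $s_0=0$, and the following transitions $\delta$ at time $k$.

- A state $i<r$ goes to $i+1$ if $k\equiv a+i\pmod{P_{i+1}}$, and to $0$ otherwise.
- The state $r$ goes to $r+1$.
- The state $r+1$ has the same transitions as $0$.

Give the states the weights $w_r=0$, $w_{r+1}=2$, and $w_i=1$ for $i<r$. Define a program $F^a$ by
$$H_k=y,\qquad f=U_1(z_0),\qquad G_{i,k}=U_{w_i}(z_{\delta(i,k)}).$$
By Lemma 2, $F^a\in\mathcal S(n,m)$. By (1), $F^a_k$ is a list of $1+\sum_{j<k}w_{s_j}$ nils. The state $r+1$ occurs exactly after the state $r$. Hence $F^a_k\ne F_k$ if and only if $k\ge1$ and $s_{k-1}=r$.

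If $s_{j+r}=r$, then the $r$ tests at times $j,\dots,j+r-1$ have all succeeded. Thus $j\equiv a\pmod\Lambda$.

Conversely, let $j\ge0$ and $j\equiv a\pmod\Lambda$. If $s_j=i$ with $1\le i\le r$, then the first test succeeded at time $j-i$. This would make $P_1$ divide $i$, although $P_1>r$. So $s_j$ is $0$ or $r+1$. The next $r$ tests succeed, and $s_{j+r}=r$.

Therefore $F^a$ differs from $F$ exactly on $a+r+1+\Lambda\mathbb N$. These $\Lambda$ sets are disjoint, which proves the bound.

**Example :** For $n=2$ and $m=4$, we have $r=2$ and $\Lambda=6$. The program $F^5$ agrees with $F$ on $x_0,\dots,x_7$ and differs on $x_8$. The statement proposed in [5] would stop testing at $x_3$.

#### Two accumulators

There is now no room for the state $*$. We use an isolated defect in an alternating sequence instead.

Let $C_\ell$ be the set of binary sequences indexed by $\mathbb Z$ all of whose shifts, restricted to $\mathbb N$, have level $\ell$. It is closed under shifts and complements. Write $(s\,?\,\alpha:\beta)$ for $\alpha$ if $s=1$ and for $\beta$ if $s=0$. Lemma 1 gives the rule

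$$\alpha,\beta\in C_\ell\ \text{ and }\ s_{k+1}=(s_k\,?\,\alpha_k:\beta_k)\text{ for all }k\quad\Longrightarrow\quad s\in C_{\ell+1}.\tag{3}$$

In particular, this applies to $s_{k+1}=s_k+\beta_k\bmod2$.

Let $\varepsilon_k=k\bmod 2$, so that $\varepsilon\in C_1$. For $P$ divisible by $4$, let $N^P_k=1$ if $k$ is odd or divisible by $P$, and $N^P_k=0$ otherwise.

**Lemma 3 :** *$N^{2^j}\in C_{3j-3}$ for $j\ge2$.*

**Proof :** The periodic sequence $\sigma=0011\,0011\dots$ satisfies $\sigma_{k+1}=\sigma_k+\varepsilon_k\bmod2$, so it is in $C_2$. The sequence $\theta=0001\,0001\dots$ satisfies $\theta_{k+1}=(\theta_k\,?\,0:\sigma_k)$, so it is in $C_3$. The complement of a shift of $\theta$ is $N^4$.

Suppose that $N^P\in C_\ell$, with $\ell\ge3$. We obtain $N^{2P}$ by three applications of (3).

*(i)* Define $s\in C_{\ell+1}$ by $s_0=0$ and $s_{k+1}=s_k+N^P_k\bmod2$. A period of $N^P$ contains $P/2+1$ ones, an odd number. So $s_k=0$ for $k\equiv0$, and $s_k=1$ for $k\equiv P\pmod{2P}$. For every other even $k$, we have $s_{k+1}=s_k$.

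*(ii)* Put $t_k=1$ if $k\equiv1$ or $2\pmod{2P}$. Elsewhere put $t_k=s_k$ for even $k$, and $t_k=0$ for odd $k$. We check that
$$t_{k+1}=(t_k\,?\,\varepsilon_k:s_{k+1}).$$

- For odd $k$, this is the definition of $t$.
- For $k\equiv0\pmod{2P}$, we have $t_k=0$ and $t_{k+1}=s_{k+1}=1$.
- For any other even $k$, we have $t_{k+1}=0=\varepsilon_k$, which settles the case $t_k=1$. If $t_k=0$, then $s_k=0$. Hence $k\not\equiv P\pmod{2P}$ and $s_{k+1}=0$, as required.

Thus $t\in C_{\ell+2}$.

*(iii)* The sequence $v_k=N^{2P}_{k-2}$ satisfies $v_{k+1}=(v_k\,?\,t_k:1)$. Indeed, for odd $k$ we have $v_k=1$ and $v_{k+1}=t_k$. For even $k$ we have $v_{k+1}=1$, and $v_k=1$ implies $t_k=1$.

Hence $N^{2P}\in C_{\ell+3}$. ∎

To a sequence $N\in C_{n-1}$ which equals $1$ at all odd indices, associate the program with $f=\mathrm{cons}(\mathrm{nil},\mathrm{nil})$, $G_k=z$ and
$$H_k=\mathrm{cons}\big((N_k\,?\,\mathrm{nil}:y),\ \mathrm{nil}\big).$$
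Its $k$th fragment is $((\mathrm{nil}))$ if $k$ is odd and $N_{k-1}=0$, and is $(\mathrm{nil})$ otherwise.

For $n\ge4$, put $j=\lfloor(n+2)/3\rfloor$ and let $F$ be the program associated with $\varepsilon$. The $2^{j-1}$ even shifts of $N^{2^j}$ give programs of $\mathcal S(n,2)$. Each differs from $F$ on its own odd class modulo $2^j$. This proves the lower bound of (b), which is trivial for $n\le3$.

#### One accumulator

Take again $F_k=U_{k+1}$. If $Q$ is a program without reduction functions and $t$ is a tree of nils, then $f=t$ and $H_k=Q_k$ give the fragments $t,Q_0,Q_1,\dots$. One more step therefore prefixes an arbitrary such value.

For $i\le n-2$, prefix $i+1$ suitable values to $(U_{k+i+2})_k$. This gives a program of $\mathcal S(n,1)$ which differs from $F$ only at $i$.

The scheme 1 program with $H=U_1(y)$, $f=z$ and $G=U_n$ has fragments $\mathrm{nil},U_{n+1},U_{n+2},\dots$. Prefixing the first $n-1$ values of $F$ gives a program which differs from $F$ only at $n-1$.

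A determining set thus contains $0,\dots,n-1$. One further index $K$ is not enough, since we can prefix the first $n$ values of $F$ to the constant $U_{K+1}$. Hence $\tau(n,1)\ge n+2$.

### Second part of the proof : the set (2) determines F

We show that the first block of (2) leaves finitely many functions, and that the second block separates $F$ from all the others.

The two main inductions use the same decomposition of (1). Define

$$\begin{aligned}A_0&=y,& A_{k+1}(u,y)&=H_k(u,A_k(u+c,y)),\\ B_0&=f,& B_{k+1}(u,z)&=B_k(u+c,G_k(u,z)).\end{aligned}$$

Then $Q'_k(u,z)=A_k(u,B_k(u,z))$, by induction on $k$.

When treating scheme $\ell\ge1$, put $T=T_{\ell-1}$, $P=\lambda^{\ell-1}$ and $M=\lambda^\ell$. Thus $T_\ell=T+mM$. Unfolding $M$ times gives

$$A_{k+M}(u,y)=\hat H_k(u,A_k(u+Mc,y)),\qquad B_{k+M}(u,z)=B_k(u+Mc,\hat G_k(u,z)).\tag{4}$$

Here $\hat H_k$ is composed of $H_{k+M-1},\dots,H_k$, and $\hat G_k$ of $G_k,\dots,G_{k+M-1}$. The pointer shifts in these compositions do not depend on $k$.

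#### First step : finitely many candidates

In this step, terms may contain extra constant leaves called *marks*. The *content* of a term is the set of list variables and marks occurring in it. The content of a composition depends only on the contents of its parts.

We use the following result [10]: an $m\times m$ Boolean matrix $D$ satisfies $D^{i+\lambda}=D^i$ for all $i\ge(m-1)^2+1$. We have $\lambda\ge(m-1)^2+1$, since $m(m-1)$ divides $\lambda$ for $m\ge2$. So $D^\lambda$ is idempotent.

**Lemma 4 :** *For a routine of scheme at most $\ell$ and $k\ge T_\ell$, the content of $Q_k$ depends only on $k$ modulo $\lambda^\ell$. The same holds for $A_k$ and $B_k$.*

**Proof :** We use induction on $\ell$, scheme 0 being clear. For $k\ge T$, the contents of $H_k$ and of the components of $G_k$ have period $P$. Fix a class modulo $M$, and let $k_0<k_1<\cdots$ be its elements from $T$ on. Then $k_m$ is its first element from $T_\ell$ on.

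Along this class, substitution into $\hat H_k$ either gives a fixed content or adds a fixed set of marks. So the content of $A_{k_i}$ is constant for $i\ge1$.

Let $E_{jl}=1$ if $z_l$ occurs in $\hat G_{j,k}$, and $E_{jl}=0$ otherwise. This Boolean matrix is constant along the class. It equals $D^\lambda$, where $D$ describes $P$ consecutive steps. Hence $E^2=E$.

If $S_i$ is the set of variables of $B_{k_i}$, then $S_{i+1}=S_iE$. Therefore $S_i$ is a fixed set $S$ for $i\ge1$, and $SE=S$.

The marks of $B_{k_{i+1}}$ are those of $B_{k_i}$ together with those of the components of $\hat G$ indexed by $S_i$. So the marks of $B_{k_i}$ are constant for $i\ge2$. If $m=1$, then $S_1\subseteq S_0$ and they are constant for $i\ge1$.

In all cases, the contents of $A$, $B$ and $Q$ are constant from $k_m$ on. ∎

**Lemma 5 :** *Up to equivalence, only finitely many programs of $\mathcal S(n,m)$ have prescribed fragments at all indices $k<T_n+\lambda^n$.*

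**Proof :** Such a program is a tree of routines of bounded depth and branching. So it has a bounded number of fixed terms, namely the terms $f$ and the routines of scheme 0. Replace each of these terms $t$ by $\mathrm{cons}(\#_t,t)$, using a different mark at each place in the program. Contracting every $\mathrm{cons}(\#_t,t')$ to $t'$ restores the original fragments.

Replacing every subtree $\mathrm{cons}(\#_t,t')$ by nil commutes with substitution. Consequently, all the terms whose marks occur in no fragment can be replaced by nil without changing the function.

By Lemma 4, every other mark $\#_t$ occurs at some index $k<T_n+\lambda^n$. An instance of $t$ is then a subtree of a prescribed fragment. This bounds $|t|$. It also leaves finitely many choices of $\rho$ and $p$ in each leaf $\langle\rho,p+u_i\rangle$, since pointers are nonnegative.

Finally, delete the pointers of each routine which no remaining leaf uses, directly or through initializations. Each leaf accounts for at most one pointer in each routine, so boundedly many pointers remain. There are finitely many choices for their speeds and for all the initializations. ∎

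#### Second step : a polynomial description of the fragments

Let $\mathbb A=\mathbb Q\langle L,R\rangle$ be the algebra of polynomials in two noncommuting letters. Let $J$ be the ideal generated by $L-1$ and $R-1$. These two elements generate $\mathbb A$ freely. So each $\mathbb A/J^\nu$ has finite dimension, and $\bigcap_\nu J^\nu=0$.

The *address* of a leaf is the word in $L,R$ which leads to it from the root. The *label* of nil or of a list variable is that symbol. The label of $\langle\rho,p\rangle$ is the formal sum $\rho+p\cdot\mathrm{pos}$, where pos is a new symbol. In the free left $\mathbb A$-module on these symbols, put

$$[t]=\sum_{\text{leaves}}\text{address}\cdot\text{label}=t^0(u)+\sum_j t^jz_j .$$

Thus $t^j\in\mathbb A$ is the sum of the addresses of $z_j$. Modulo $J$, it is the number of occurrences of $z_j$. Distinct leaves have distinct addresses, so $[t]$ determines $t$. Substitution is linear:

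$$[t(s_1,\dots,s_m)]=t^0+\sum_j t^j\,[s_j].\tag{5}$$

**Definition :** Let $k$ range over an infinite arithmetic progression. A sequence $v_k(u)$, in $\mathbb A$ or in the module, is *polynomial* if, for each $\nu$, its coordinates modulo $J^\nu$ are polynomials in $k$ and $u$ on the whole progression. A sequence of terms $t_k$ is *polynomial* if $[t_k]$ is. It is *exponential* if $|t_k|\ge\gamma^k$ for some $\gamma>1$ and all large $k$ in the progression.

The degrees may depend on $\nu$, but the starting point of the progression may not. In a polynomial sequence of terms, the number of occurrences of each list variable is a polynomial in $k$.

**Lemma 6 :** *Let $\alpha_i\in1+J$ and $w_i(u)$ be polynomial sequences, let $v_0(u)$ be polynomial in $u$, and let $c'$ be a fixed vector. If*
$$v_{i+1}(u)=\alpha_i\,v_i(u+c')+w_i(u)\qquad(i\ge0),$$
*then $(v_i)$ is polynomial. For sequences in $\mathbb A$, the same holds with $\alpha_i$ on the right.*

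**Proof :** Replacing $v_i(u)$ by $v_i(u-ic')$ reduces us to $c'=0$. Then
$$v_{i+1}-v_i=(\alpha_i-1)v_i+w_i.$$
Modulo $J^{\nu+1}$, the product depends bilinearly on $\alpha_i-1$ modulo $J^{\nu+1}$ and on $v_i$ modulo $J^\nu$. If $v$ is polynomial modulo $J^\nu$, its difference is therefore polynomial modulo $J^{\nu+1}$. By summation, so is $v$. The induction starts at $\nu=0$. The right-hand version is symmetric. ∎

**Lemma 7 :** *For a routine of scheme at most $\ell$, the sequence $(Q_k)_{k\ge T_\ell}$ is polynomial or exponential on each class modulo $\lambda^\ell$.*

**Proof :** Among sequences of constant content, the alternative is preserved by composition. Indeed, $t(s_1,\dots,s_m)$ is exponential if $t$ is, or if some $s_j$ whose variable occurs in $t$ is. Otherwise it is polynomial by (5). The alternative is also preserved by initializations, by constant shifts of $k$ and $u$, and by passing to a subprogression.

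We use induction on $\ell$, scheme 0 being clear, and keep the notations $k_i$, $E$, $S$ of Lemma 4. By the preceding remarks, $\hat H$ and the components of $\hat G$ satisfy the alternative on $\{k_0,k_1,\dots\}$. It is enough to prove it for $A$ and $B$ from $k_m$ on.

*The sequence $A$.* If $\hat H$ is exponential, so is $A$. Otherwise, the number $\mu(k)$ of occurrences of $y$ in $\hat H_k$ is a polynomial. There are three cases.

- If $\mu$ is identically $0$, then $A_{k+M}=\hat H_k$. So $A$ is polynomial from $k_1$ on.
- If $\mu$ is identically $1$, then (4), (5) and Lemma 6 show that $A$ is polynomial from $k_0$ on.
- Otherwise $\mu(k)\ge2$ for large $k$. Then $|A_{k+M}|\ge2|A_k|$, and $A$ is exponential.

*The sequence $B$.* Consider $k\ge k_1$ in the class. For $j\in S$, an instance of $\hat G_{j,k}$ is a subtree of $B_{k+M}$. If one of these components is exponential, so is $B$. Assume that they are all polynomial.

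For $j,l\in S$, let $\mu_{jl}(k)$ count the occurrences of $z_l$ in $\hat G_{j,k}$. Let $\beta_l(k)\ge1$ count its occurrences in $B_k$. Then
$$\beta_l(k+M)=\sum_{j\in S}\beta_j(k)\,\mu_{jl}(k).$$

If $E_{jl}=E_{lj}=1$ for distinct $j,l\in S$, then $E^2=E$ gives $E_{jj}=E_{ll}=1$. So $\beta_j+\beta_l$ at least doubles at each step. If some polynomial $\mu_{jj}$ is neither identically $0$ nor identically $1$, then $\beta_j$ eventually at least doubles at each step. In both cases $B$ is exponential.

In the remaining case, $E$ is transitive and antisymmetric on $S$. Number $S$ as $1,\dots,|S|$ so that $E_{jl}=1$ implies $j\le l$. By (4) and (5),

$$B^l_{k+M}=B^l_k\,\hat G^{\,l}_{l,k}+\sum_{j<l}B^j_k\,\hat G^{\,l}_{j,k}.\tag{6}$$

Each diagonal coefficient $\hat G^{\,l}_{l,k}$ is either always zero or always in $1+J$. We claim that $B^l$ is polynomial from $k_l$ on.

For $l=1$, the equality $SE=S$ forces $E_{11}=1$, and Lemma 6 applies from $k_1$ on. For $l>1$, the sum in (6) is polynomial from $k_{l-1}$ on, by induction. If the diagonal coefficient is zero, (6) gives the claim directly. Otherwise Lemma 6 gives it.

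All the coefficients $B^l$ are therefore polynomial from $k_m$ on. Finally,
$$B^0_{k+M}(u)=B^0_k(u+Mc)+\sum_{j\in S}B^j_k\,\hat G^{\,0}_{j,k}(u),$$
so $B^0$ is polynomial from $k_m$ on, by Lemma 6 with $\alpha_i=1$. This also covers the case where $S$ is empty. ∎

#### Third step : the distant examples

Let $\tilde F\in\mathcal S(n,m)$ agree with $F$ for $k<T_n+\lambda^n$ without being equivalent to it. They differ at some index $k^*\ge T_n$. Consider the class of $k^*$ modulo $\lambda^n$, from $T_n$ on. Since $F$ has polynomial growth, Lemma 7 shows that it is polynomial on this class.

If $\tilde F$ is exponential there, then $|\tilde F_k|>|F_k|$ for all large $k$ in the class.

Otherwise $\tilde F$ is polynomial there. Choose $\nu$ such that $[F_{k^*}]-[\tilde F_{k^*}]$ is nonzero modulo $J^\nu$. Some coordinate of $[F_k]-[\tilde F_k]$ modulo $J^\nu$ is then a nonzero polynomial in $k$, and has finitely many roots.

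In both cases, $\tilde F$ differs from $F$ at every sufficiently large index of one class modulo $\lambda^n$. By Lemma 5, only finitely many functions $\tilde F$ have to be considered. The second block of (2) meets every class, so it excludes all of them once $K$ is large enough. The theorem is proved. ∎

**Remark :** The condition that $K$ be large cannot simply be dropped, even for $n=m=1$. Let $x_k$ be the flat list $(a_0\dots a_k)$, and use one moving pointer $u$ and one fixed pointer. Consider the two programs with $f=z$ and
$$H=\mathrm{cons}(a_u,\mathrm{cons}(a_1,y)),\quad G=z;\qquad\qquad H=\mathrm{cons}(a_u,y),\quad G=\mathrm{cons}(a_1,z).$$
On $x_0,x_1,x_2$, both return nil, $(a_0\,a_1)$ and $(a_0\,a_1\,a_1\,a_1)$. On $x_3$, they return $(a_0\,a_1\,a_1\,a_1\,a_2\,a_1)$ and $(a_0\,a_1\,a_2\,a_1\,a_1\,a_1)$ respectively. So Lemma 11 of [5] fails with two pointers. By the theorem, three examples do suffice for these programs when $x_2$ is replaced by a sufficiently distant input.

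## 4. CONCLUSION

For functions of polynomial growth and freely chosen examples, the count $n+2$ proposed in [5] is exactly right with one accumulator. With two or more, the count is exponential in $n$, already for functions of at most linear growth.

Lemma 7 gives a precise form to the analogy with polynomials suggested in [5]. From index $T_n$ on, a program of polynomial growth is described by polynomials on each class modulo $\lambda(m)^n$. The exponential cost comes from the number of these classes, whatever the degrees of the polynomials.

Three questions remain open. When $m$ is a prime power, our two bounds have different bases. We give no explicit bound on $K$, so we obtain only a lower bound on the number of consecutive examples $x_0,x_1,\dots$ required. Finally, the upper bound allows arbitrary competitors but is proved only for a target of polynomial growth.
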